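# On the oscillations of best reply and gradient systems: a converse to Liouville's theorem for flows in a solid torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one-dimensional strategy sets and differentiably strictly concave payoffs, best reply and gradient dynamics contract volume. We show that with $n\ge 3$ players this is the only restriction on their *oscillations*, by which we mean smooth flows that enter an $n$-dimensional solid torus and circulate around it. An oscillation is smoothly conjugate to an $n$-player gradient system on a trapping region if and only if it contracts some volume form. It is conjugate in this way to a best reply system if and only if it contracts some volume form at a constant rate equal to the sum of the adjustment speeds. The realization is exact and uses no auxiliary players. The game can be taken to be price competition with zero costs, gross substitutes, a dominant diagonal and a unique, locally stable equilibrium. Volume contraction is not sufficient with two players, or for certain flows with a continuum of equilibria.

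*Keywords:* Best reply; Gradient; Liouville's theorem; Return map; Oligopoly

*JEL classification:* C62; C73; D43

## 1. Introduction

Since Cournot (1897), the case for oligopoly equilibrium has rested partly on the hope that firms which keep adjusting to one another will end up there. In continuous time this hope has been examined for gradient dynamics (Arrow et al., 1958) and for best reply dynamics (Hahn, 1962), mostly under special assumptions on payoffs. Corchón and Mas-Colell (1996) asked what survives if one keeps only concavity and one-dimensional strategies. They observed that both dynamics contract volume, by Liouville's theorem, and, following Keenan and Rader (1985), deduced convergence for two players. They also showed that well behaved demand systems generate arbitrary reaction functions, and noted that three firms can therefore follow Lorenz's equations. Furth (2009) took up the case of a homogeneous good. Ghosh (2026) has extended the two-player theorem to continuous best replies, and has constructed attracting cycles in strongly monotone games with three players.

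These results leave a gap. To know that reaction functions are arbitrary is not to know which motions they generate. A best reply system is a very special vector field: all $n$ diagonal entries of its Jacobian are prescribed, and it is determined by functions of only $n-1$ variables. Liouville's theorem uses only the sum of those entries. Do they impose any further law on the motion?

The universality results known to us do not settle this. Andrade et al. (2021), for replicator dynamics, and Anagnostides et al. (2026), for autobidding, simulate given systems approximately and with auxiliary variables. A device of Smale (1976) places any flow on an invariant hyperplane, since on $\sum_j s_j=0$ each player's strategy can be read off from those of the others. But it gives up a dimension, and with three players it yields only planar flows.

We answer the question for flows that circulate in a solid torus. With $n\ge3$ players and any adjustment speeds, every smooth embedding $h$ of an $(n-1)$-dimensional ball in $\mathbb R^{n-1}$ with $0<\det Dh<1$ is *exactly* the return map of a best reply system (Proposition 1). It follows that such a flow occurs in an $n$-player gradient system if and only if it contracts some volume. It occurs in a best reply system if and only if it contracts some volume at a constant rate, the sum of the speeds (Proposition 2). Thus, for these flows, Liouville's theorem plays the part that Walras' law and homogeneity play for excess demand (Debreu, 1974): it is the complete list of restrictions. The games can be taken to be price competition in well behaved economies (Proposition 3). Some limitation on the class of flows is unavoidable (Proposition 4).

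The main tool is an exact controllability theorem for volume preserving maps (Lemma 1). That compositions of shears *approximate* such maps is known in several settings (Andersén, 1990; Turaev, 2003; Berger and Turaev, 2022), and we borrow the use of commutators from that literature. We obtain equality by a rapidly convergent iteration in the manner of Moser (1966). The exact theorem of Agrachev and Caponigro (2009) does not apply, because its controls may depend on all coordinates. A second ingredient lets us prescribe the time taken by each trajectory, and hence the loss of volume along it. Alternating volume preserving maps with simple maps that change volume is an idea found in Turaev (2015). The additional difficulty here is that no stage may expand volume.

## 2. The model

There are $n$ players, and we put $m=n-1$. Player $i$ chooses $s_i\in[a_i,b_i]$, and $S$ is the product of these intervals. Smooth means $C^\infty$, and all embeddings are smooth. A *gradient system* is a smooth system $\dot s=G(s)$ on $S$ with the following properties.

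(C) $\partial G_i/\partial s_i<0$ on $S$, for every $i$.

(B) $G_i(s)>0$ if $s_i=a_i$, and $G_i(s)<0$ if $s_i=b_i$.

For any speeds $\mu_i>0$, this is the gradient dynamics $\dot s_i=\mu_i\,\partial u_i/\partial s_i$ of the payoffs

$$u_i(s)=\mu_i^{-1}\int_{a_i}^{s_i}G_i(r,s_{-i})\,dr, \tag{1}$$

which are strictly concave in own strategy. A *best reply system with speeds $\mu$* is the special case

$$G_i(s)=\mu_i\,\bigl(f_i(s_{-i})-s_i\bigr), \tag{2}$$

where $f_i$ takes values in $(a_i,b_i)$. Then $f_i$ is the best reply function for (1). We write $\bar\mu=\sum_i\mu_i$. A gradient system has negative divergence, and (2) has divergence $-\bar\mu$.

We use Liouville's theorem in the following standard form. Given a vector field $F$ and a volume form $\omega$, the *flux* is the form $i_F\omega$.

(L) Suppose that trajectories of $F$ pass from one transverse hypersurface to another, the one from $x$ taking time $\tau(x)$. Then the passage map $P$ satisfies $P^*(i_F\omega)=\exp\bigl(\int_0^{\tau}\operatorname{div}_\omega F\,dt\bigr)\,i_F\omega$, the integral being taken along the trajectory.

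Let $B$ be the closed unit ball of $\mathbb R^m$. A *cell* is the image of $B$ under an embedding into $\mathbb R^m$.

**Definition.** An *oscillation* is a smooth vector field $F$ on $\Omega=(\mathbb R/\mathbb Z)\times B$ that points strictly inward on the boundary and has a positive first component. A system $G$ *reproduces* $F$ if there is an embedding $\Phi:\Omega\to\operatorname{int}S$ with $D\Phi\cdot F=G\circ\Phi$.

Since $\Omega$ has dimension $n$, the set $\Phi(\Omega)$ is a trapping region with nonempty interior. The motion in it need not be periodic.

**Definition.** Let $\Delta$ be a cell, $h:\Delta\to\mathbb R^m$ an embedding and $T:\Delta\to(0,\infty)$ a smooth function. A system $G$ has *return map $h$ and return time $T$* if there are a ball $\Delta'\supset\Delta\cup h(\Delta)$ and an affine embedding $\iota:\Delta'\to\operatorname{int}S$, transverse to $G$, such that for every $x\in\Delta$ the trajectory from $\iota(x)$ first returns to $\iota(\Delta')$ at time $T(x)$, at the point $\iota(h(x))$.

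We need three lemmas, in all of which $m\ge2$. A *shear* is a map $x\mapsto x+\alpha(x_{-i})e_i$, where $e_i$ is a coordinate vector. A *control* is a bounded smooth vector field $u(t,x)$ on $[0,1]\times\mathbb R^m$ such that each $u_i$ is independent of $x_i$, and $u$ vanishes with all its derivatives at $t=0$ and $t=1$.

**Lemma 1.** *The time-one map of a smooth, time dependent, divergence free vector field on $\mathbb R^m$, periodic with respect to $L\mathbb Z^m$ for some $L>0$, is the time-one map of a control.*

*Proof.* By rescaling, take $L=2\pi$. Write $\|\cdot\|_r$ for the $C^r$ norm. Constants $C$ depend only on $m$, and constants $C_r$ only on $m$ and $r$. Controls can be concatenated. Hence, after subdividing time, it suffices to treat a volume preserving diffeomorphism $\phi=\mathrm{id}+\xi$, with $\xi$ periodic and as small as we wish in one fixed $C^r$ norm.

*Step 1: one correction.* Put $q=3m+3$ and let $N$ be large. Let $\Pi\xi$ be the part of the Fourier series of $\xi$ with frequencies $|k|\le N$. Set
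$$\delta=\|\xi\|_0,\qquad \eta=\|\xi-\Pi\xi\|_1,$$
and suppose that $\delta\le N^{-q}$ and $\eta\le1$. We construct a composition $\Psi=\mathrm{id}+\psi$ of at most $N^{m+1}$ shears. Each shear is given by a sinusoid of frequency at most $N$ and amplitude at most $C\delta^{1/2}$, and

$$\|\psi\|_r\le C_rN^{r-1}\quad(r\ge0),\qquad \|\phi\circ\Psi-\mathrm{id}\|_0\le N^q\max\{\delta^{3/2},\eta\}. \tag{3}$$

We have $\|\xi\|_1\le CN^{m+1}\delta+\eta\le2$. Since $\det(I+D\xi)=1$, it follows that $\|\operatorname{div}\xi\|_0\le C\|\xi\|_1^2$. Obtain $Z$ from $\Pi\xi$ by projecting each coefficient with $k\ne0$ onto $k^\perp$. The part removed from a coefficient is at most $\|\operatorname{div}\xi\|_0$, so

$$\|\xi-Z\|_0\le\eta+CN^m\|\xi\|_1^2. \tag{4}$$

The field $-Z$ is a constant plus $O(N^m)$ terms $c\cos(k\cdot x+\theta)$, with $c\perp k$ and $|c|\le C\delta$. Write $X^{ij}_H=(\partial_iH)e_j-(\partial_jH)e_i$. Then
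$$c\cos(k\cdot x+\theta)=\sum_{i<j}X^{ij}_{H_{ij}},\qquad H_{ij}=\frac{c_jk_i-c_ik_j}{|k|^2}\sin(k\cdot x+\theta).$$
By the addition formula, $H_{ij}$ is a sum of two products $\alpha(x_{-i})\beta(x_i)$ of sinusoids with frequency at most $N$ and amplitude at most $C\delta^{1/2}$. For each product consider the shears $A_1=\mathrm{id}+\alpha e_i$ and $A_2=\mathrm{id}+\beta e_j$. Taylor's formula gives, uniformly on the complex strip $|\operatorname{Im}x|\le2/N$,
$$A_2^{-1}A_1^{-1}A_2A_1=\mathrm{id}+X^{ij}_{\alpha\beta}+O(N^2\delta^{3/2}).$$

Let $\Psi$ be the composition of all these commutators and of the $m$ coordinate translations that make up the constant term of $-Z$. On the strip, each commutator moves points by $O(N\delta)$, and each $X^{ij}_{\alpha\beta}$ has Lipschitz constant $O(N^2\delta)$. A point with $|\operatorname{Im}x|\le1/N$ therefore stays in the larger strip, and at such a point
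$$|\psi|\le CN^{m+1}\delta,\qquad |\psi+Z|\le CN^{2m+3}\delta^{3/2}.$$
Cauchy's estimates give the first part of (3). For the second, note that $\phi\circ\Psi-\mathrm{id}=\psi+\xi\circ\Psi$. By (4), the norm of this map is at most
$$\|\psi+Z\|_0+\|\xi-Z\|_0+C\|\xi\|_1\|\psi\|_0\le CN^{3m+2}(\delta^{3/2}+\eta).$$
This proves (3) for large $N$.

*Step 2: iteration.* Let $N_0$ be large and $N_{l+1}=N_l^{5/4}$. Put $\phi_1=\phi$ and $\phi_{l+1}=\phi_l\circ\Psi_l$, where $\Psi_l$ is given by Step 1 for $\phi_l=\mathrm{id}+\xi_l$ and $N=N_l$. Let $\delta_l,\eta_l$ be the corresponding quantities. We check that the hypotheses of Step 1 persist.

Set $[\xi]_{r,N}=\max_{j\le r}N^{-j}\|\xi\|_j$. As long as the construction proceeds, (3) gives $\|D^j\Psi_l\|_0\le C_jN_l^{j-1}$ for $j\ge1$. The chain rule then gives
$$[\xi_{l+1}]_{r,N_l}\le C_r\bigl(1+[\xi_l]_{r,N_{l-1}}\bigr).$$
Hence $\|\xi_l\|_r\le C_r^{\,l}(1+\|\xi\|_r)N_{l-1}^r$. For $r>m+1$ the Fourier tail satisfies $\eta_l\le C_rN_l^{m+1-r}\|\xi_l\|_r$. After enlarging $C_r$ we obtain

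$$\eta_l\le C_r^{\,l}\,(1+\|\xi\|_r)\,N_l^{m+1-r/5}. \tag{5}$$

Take $r_0=60q$, choose $N_0$ so that $2C_{r_0}^{\,l}\le N_l$ for all $l\ge1$, and assume $\|\xi\|_{r_0}\le N_1^{-8q}$. Then (5) gives $\eta_l\le N_l^{-11q}$. If $\delta_l\le N_l^{-8q}$, Step 1 applies and yields

$$\delta_{l+1}\le\max\{\delta_l^{11/8},\,N_l^q\eta_l\}\le N_{l+1}^{-8q}. \tag{6}$$

So the construction continues indefinitely. If some $\delta_l$ vanishes, then $\phi$ is a finite composition of shears and we are done. Otherwise write $\delta_l=N_l^{-p_l}$. Fix any $p$. By (5) with $r$ large, $N_l^q\eta_l\le N_{l+1}^{-p}$ for all large $l$, and then (6) gives $p_{l+1}\ge\min\{11p_l/10,\,p\}$. Thus $\delta_l=O(N_l^{-p})$ for every $p$.

*Step 3: the control.* Since $\phi=\phi_{l+1}\circ\Psi_l^{-1}\circ\cdots\circ\Psi_1^{-1}$, the maps $\Psi_l^{-1}\circ\cdots\circ\Psi_1^{-1}$ converge uniformly to $\phi$. Divide $[1-2^{1-l},1-2^{-l}]$ into equal parts, one for each shear of $\Psi_l^{-1}$. In each part, perform the shear by multiplying its displacement field by a rescaled bump function of $t$ with integral one. On the $l$th interval the resulting field has $C^r$ norm, in $(t,x)$, at most
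$$C_r\,(2^lN_l^{m+1})^{r+1}\delta_l^{1/2}.$$
This tends to zero for every $r$. The field therefore extends smoothly to $t=1$ and is a control. Its time-one map is $\phi$. $\square$

For a smooth function $\rho>0$ on $\mathbb R^m$, let $K_\rho$ be the triangular map (cf. Knothe, 1957) that replaces $x_2$ by $\int_0^{x_2}\rho(x_1,r,x_3,\dots)\,dr$ and leaves the other coordinates unchanged. It is an embedding with Jacobian $\rho$. By composing with such a map, we can give an orientation preserving embedding of a cell any positive Jacobian without changing its first component.

**Lemma 2.** *Let $E,E'$ be embeddings of a cell $\Delta$ in $\mathbb R^m$ with $\det DE=\det DE'>0$. Then some control carries $E(x)$ to $E'(x)$ for all $x\in\Delta$.*

*Proof.* We may take $\Delta=B$. The maps $E(0)+t^{-1}(E(tx)-E(0))$ deform $E$ to an affine map, and the orientation preserving affine maps form a connected set. So there is a smooth path of embeddings $E_t$ from $E$ to $E'$, constant near its ends. Extend $(\det DE/\det DE_t)\circ E_t^{-1}$ to a positive function $\rho_t$ on $\mathbb R^m$, smooth in $(t,x)$, with $\rho_0=\rho_1=1$. Replacing $E_t$ by $K_{\rho_t}\circ E_t$ makes the Jacobian independent of $t$.

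The velocity field $Y_t=(\partial_tE_t)\circ E_t^{-1}$ is now divergence free on $E_t(B)$. By the Poincaré lemma on $B$, the closed form $i_{Y_t}dx$ has a primitive depending smoothly on $t$. Extending this primitive with compact support extends $Y_t$ to a compactly supported divergence free field. Make it periodic with a large period and apply Lemma 1. $\square$

A *coordinate function* on a cell is the first component of an orientation preserving embedding of that cell in $\mathbb R^m$. Composing a coordinate function with a function that has positive derivative gives another one.

**Lemma 3.** *Every positive smooth function $T$ on a cell $\Delta$ is a finite sum of positive coordinate functions.*

*Proof.* Let $\mathcal A$ consist of the finite sums of functions $\sigma\circ P_1$, where $P$ is an orientation preserving diffeomorphism of $\mathbb R^m$ and $\sigma$ is smooth with $\sigma,\sigma'>0$. This is a convex cone, invariant under translations. Its closure in $L^1_{\rm loc}$ contains the indicator of each set $\{P_1>0\}$.

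The closure also contains the indicator of any ball $U$, which we may center at $0$. To see this, let
$$P^\epsilon(x)=\bigl(x_1+\epsilon-|x_{-1}|^2/\epsilon,\ x_{-1}\bigr).$$
The set $W_\epsilon=\{P_1^\epsilon>0\}$ is a neighborhood of $0$, and its measure within any bounded set tends to zero with $\epsilon$. Choose a radial diffeomorphism $R_\epsilon$, equal to the identity outside $U$, that sends all of $U$ except a set of measure at most $\epsilon$ into $W_\epsilon$. The indicator of $\{(P^\epsilon\circ R_\epsilon)_1>0\}$ then tends to that of $U$.

Consequently the closure contains every nonnegative continuous function with compact support. Convolution with a nonnegative mollifier turns $L^1_{\rm loc}$ convergence into $C^1_{\rm loc}$ convergence. Moreover, the mollification of an element of $\mathcal A$ is a $C^1_{\rm loc}$ limit of Riemann sums that belong to $\mathcal A$. So every positive smooth function on $\Delta$ is a $C^1(\Delta)$ limit of elements of $\mathcal A$.

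Choose $\ell(x)=c_0+c_1x_1$ with $c_1>0$ and $0<\ell<T$ on $\Delta$. Take $A\in\mathcal A$ close to $T-\ell$ in $C^1(\Delta)$. Then $T-A$ is close to $\ell$, so it is positive. It is a coordinate function because embeddings of $\Delta$ form a $C^1$ open set. $\square$

We can now realize return maps.

**Proposition 1.** *Let $n\ge3$. Let $h$ be an embedding of a cell $\Delta$ in $\mathbb R^{n-1}$ with $0<\det Dh<1$, and let $T:\Delta\to(0,\infty)$ be smooth.*

*(i) If $\det Dh=e^{-\bar\mu T}$, some best reply system with speeds $\mu$ has return map $h$ and return time $T$.*

*(ii) For any $T$, some gradient system has return map $h$ and return time $T$.*

*In both cases the system can be chosen with a unique equilibrium, which is locally asymptotically stable.*

*Proof.* Put $\kappa=e^{\bar\mu T}\det Dh$. In case (i), $\kappa=1$. In case (ii), choose speeds so small that $\kappa<1$. Write $s=(w,z)$ with $w\in\mathbb R^m$. Trajectories will be steered while $z$ rises from $0$ to $1$, and will then come back quickly by a fixed route.

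*Step 1: the system.* Fix three bounded smooth functions on $\mathbb R$:

- $\varphi$ is nonincreasing, equals $1$ on $(-\infty,0]$, equals $2-r$ for $r$ near $2$, and satisfies $\varphi(4-r)=-\varphi(r)$;
- $\gamma$ is nondecreasing and vanishes exactly on $[0,1]$;
- $\chi$ is nonnegative, equals $1$ on $(-\infty,-1]$ and vanishes on $[0,\infty)$.

Let $M$ be large, so that $V=M/\mu_n>1$. Define $G_i=\mu_i(f_i-s_i)$ on $\mathbb R^n$ by

$$\begin{aligned}
f_1&=M\gamma(z)/\mu_1+\chi(w_2)\,g_1, &\qquad f_j&=\chi(w_1)\,g_j\quad(3\le j\le m),\\
f_2&=M\gamma(z)/\mu_2+\chi(w_1)\,g_2, & f_n&=V\varphi(w_1).
\end{aligned} \tag{7}$$

The functions $g_i(w_{-i},z)$, still to be chosen, are smooth and bounded and vanish outside the slab $0\le z\le1$. Then (7) has the form (2). In Step 6 only, we let $g_2$ also depend on $w_2$, in a nonincreasing way, which preserves (C). As the $f_i$ are bounded, (B) holds on any sufficiently large box $S$.

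There is no equilibrium in the slab. Indeed, $V\varphi(w_1)=z\le1$ forces $w_1>0$. This gives $w_2=f_2=0$, and then $w_1=f_1=0$, a contradiction. Outside the slab, the equilibrium conditions determine $w$ from $z$ and require $z=V\varphi(M\gamma(z)/\mu_1)$. The right side is bounded and nonincreasing, and equals $V$ on $[0,1]$. So there is exactly one solution, and it lies outside the slab. There the Jacobian is block triangular. Its $(w_1,z)$ block has negative trace and determinant $\mu_1\mu_n-M^2\varphi'\gamma'>0$, and the other eigenvalues are $-\mu_2,\dots,-\mu_m$. The equilibrium is thus a sink.

*Step 2: the way back.* Let $Q=\{w:w_1<-1,\ w_2<-1\}$ and $w^0=(-2,-2,0,\dots,0)$. Take $g=0$ for the moment. In the time variable $Mt$, the system converges as $M\to\infty$ to
$$\dot z=\varphi(w_1),\qquad \dot w_1=\dot w_2=\gamma(z),\qquad \dot w_j=0\quad(j\ge3).$$
This has the first integral $\int^{w_1}\varphi-\int^z\gamma$. By the symmetry of $\varphi$, its trajectory from $(w^0,1)$ rises, turns, descends through the slab with $w_1=w_2=6$, turns again and arrives at $(w^0,0)$ from below. All crossings of $z=0$ and $z=1$ are transverse.

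For large $M$ we therefore have a passage diffeomorphism $\Gamma$ from an open subset of $Q$, at level $z=1$, onto a neighborhood of $w^0$, at level $z=0$. Its passage time $T_\Gamma$ is $O(1/M)$. Between their endpoints, these trajectories meet the slab only where $w_1,w_2>0$. Hence they are unaffected by the choice of $g$.

In $Q\times[0,1]$ we have $\dot z=\mu_n(V-z)$, so crossing the slab within $Q$ takes time $t_0=\mu_n^{-1}\log(V/(V-1))$. Fix $M$ so large that $t_0+T_\Gamma<\min T$ and $\varphi(r)=2-r$ on $[2-2/V,2]$. Fix a ball $\Delta'\supset\Delta\cup h(\Delta)$ and, for small $\epsilon>0$, put
$$\iota(x)=(w^0+\epsilon x,\,0),\qquad E^*(x)=\Gamma^{-1}(w^0+\epsilon h(x)),\qquad T^*=T-T_\Gamma\circ E^*>t_0.$$
It remains to choose $g$ so that, for each $x\in\Delta$, the trajectory from $\iota(x)$ reaches $(E^*(x),1)$ at time $T^*(x)$, with $\dot z>0$ on the way. Its first return to $\iota(\Delta')$ is then the required one.

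By a *position* at level $z$ we mean an orientation preserving embedding $E:\Delta\to Q$, which records where each trajectory crosses that level. Its flux, up to the factor $\mu_n$, is $J=(V-z)\det DE$. By (L), a passage of duration $\tau(x)$ in a best reply system multiplies $J$ by $e^{-\bar\mu\tau(x)}$. The initial flux is $V\epsilon^m$. Applying (L) to $\Gamma$ shows that the flux of the target $E^*$ is

$$J^*=V\epsilon^m\,\kappa\,e^{-\bar\mu T^*}. \tag{8}$$

*Step 3: rearranging trajectories.* Let $[a,b]\subset[0,1]$, and let $t_{ab}$ be the time needed to cross it within $Q$. Let $E$ and $E'$ be positions at levels $a$ and $b$ whose fluxes satisfy $J'=e^{-\bar\mu t_{ab}}J$. We claim that some $g$ supported in $a\le z\le b$ carries $E$ to $E'$ within $Q$.

In $Q$, the time $t$ elapsed since level $a$ is a function of $z$ alone, and $\dot w_i=\mu_i(g_i-w_i)$. In the variables $v_i=e^{\mu_it}w_i$ this reads

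$$\dot v_i=\mu_ie^{\mu_it}g_i. \tag{9}$$

So any control, rescaled to $[0,t_{ab}]$, defines admissible functions $g_i$. Since $V-b=e^{-\mu_nt_{ab}}(V-a)$, the flux condition says that $E$ and $E'$ have the same Jacobian in the variables $v$. Lemma 2 gives a control joining them.

The solutions of (9) lie in $Q$ for $t$ near $0$ and $t_{ab}$, but might leave it in between. To prevent this, replace $w(t)$ by $w(t)-c(t)\mathbf 1$, where $\mathbf 1=(1,\dots,1)$ and $c\ge0$ is smooth, vanishes near the endpoints and is large enough elsewhere. The new paths solve the same equations with $g_i(w_{-i},z)$ replaced by $g_i(w_{-i}+c\mathbf 1,z)-c-\dot c/\mu_i$, which is again admissible. This proves the claim.

*Step 4: delaying trajectories.* Fix $0<\tau_-<\tau_+$ and $b\in(0,1)$. Consider the planar system

$$\dot w_1=\mu_1(g_1(z)-w_1),\qquad \dot z=\mu_n(V\varphi(w_1)-z). \tag{10}$$

We construct an arbitrarily short interval $[a',b']$ around $b$, a smooth $g_1(z)$ supported in it, and a compact interval $I\subset(-\infty,-1)$ with the following property. The solution from $(w_1,a')$, $w_1\in I$, has $\dot z>0$ and reaches level $b'$ with $w_1<-1$, after a time $\tau(w_1)$ satisfying

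$$\tau'>0,\qquad \tau(I)\supset[\tau_-,\tau_+]. \tag{11}$$

Take $a<b$ close to $b$, and on $[a,b]$ let $g_1$ be the constant $c=2-b/V$. Start from $(c-y,a)$ with $0<y<1/V$. Then $w_1=c-ye^{-\mu_1t}$ and $V\varphi(w_1)=b+Vye^{-\mu_1t}>b$. Solving the equation for $z$, we find that level $b$ is reached at time $\tau$ precisely when
$$y=\frac{b-a}{\mu_nV\int_0^\tau e^{(\mu_n-\mu_1)t}\,dt}.$$
For $\tau\in[\tau_-/2,2\tau_+]$ the right side has negative derivative, and it lies in $(0,1/V)$ if $b-a$ is small. So there is a compact interval $I_0$ of initial values of $w_1$ on which the crossing time has positive derivative and range $[\tau_-/2,2\tau_+]$.

We now add a quick entrance and exit. Let $\beta\ge0$ be a bump function supported in $(0,1)$ with integral one, and let $\Lambda=4\mu_nV/\mu_1$. Put $a'=a-\sigma$ and $b'=b+\sigma$, and for $\theta\in[0,1]$ define
$$g_1(a'+\sigma\theta)=\frac{\Lambda}{\sigma}\beta(\theta)+c\int_0^\theta\beta,\qquad g_1(b+\sigma\theta)=-\frac{\Lambda}{\sigma}\beta(\theta)+c\int_\theta^1\beta.$$
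With $\theta$ as the independent variable, (10) depends smoothly on $\sigma$ down to $\sigma=0$. There it becomes
$$\frac{dw_1}{d\theta}=\pm\frac{4V\beta(\theta)}{V\varphi(w_1)-z_0},\qquad\frac{dt}{d\theta}=0,$$
with $+$ and $z_0=a$ for the entrance, and $-$ and $z_0=b$ for the exit.

Follow the entrance backward from $I_0$, and the exit forward from the points reached at level $b$. In both cases $w_1$ starts below $c$ and decreases, so the denominator stays positive, bounded away from zero and at most $V$. Hence $w_1$ falls by at least $4$ and ends below $-2$. As $\sigma\to0$, the two passage maps converge in $C^1$ to increasing diffeomorphisms, and their passage times converge to zero in $C^1$. For small $\sigma$, the backward image $I$ of $I_0$ has all the stated properties.

On such a *delay interval* $[a',b']$ we take $g_j=0$ for $j\ge2$. Consider a trajectory of (7) that enters with $w_1\in I$, $\tau(w_1)\le\tau_+$ and $w_2<-e^{\mu_2\tau_+}$. It keeps $w_2<-1$ throughout. So it obeys (10) and leaves in $Q$.

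*Step 5: proof of (i).* By Lemma 3, write $T^*-t_0=T_1+\dots+T_k$ with positive coordinate functions $T_l$. Choose $[\tau_-,\tau_+]$ to contain all values of all $T_l$ and $T_l+t_0$. Place $k$ disjoint delay intervals in $(0,1)$, with time functions $\tau_1,\dots,\tau_k$. Crossing the $k+1$ remaining gaps within $Q$ takes a total time $t_1\le t_0$, the same for all trajectories. Add the constant $t_0-t_1$ to $T_1$, so that
$$T^*=t_1+T_1+\dots+T_k.$$

We proceed upward from $z=0$. The function $\tau_l^{-1}\circ T_l$ is the first component of an orientation preserving embedding of $\Delta$. Compose this embedding with a map $K_\rho$ so that it has the flux which Step 3 requires at the end of the $l$th gap. Then translate its second component below $-e^{\mu_2\tau_+}$. The result is a position, and Step 3 steers the trajectories to it during that gap. By Step 4, the trajectory labeled $x$ then spends exactly $T_l(x)$ in the $l$th delay interval.

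If the last gap is crossed within $Q$, the total time is $T^*(x)$, and the flux at level $1$ is $V\epsilon^me^{-\bar\mu T^*}$. When $\kappa=1$ this equals (8). So Step 3, applied to the last gap, brings the trajectories to $E^*$.

*Step 6: proof of (ii).* Proceed in the same way up to the last gap, and let $E$ be the position at its start. We must multiply the flux by $\kappa$ without changing any time. Extend $-\log\kappa\circ E^{-1}$ to a smooth function $\lambda\ge0$ with compact support. For $r\in[0,1]$, let $L_r$ be the diffeomorphism of $\mathbb R^m$ that replaces $v_2$ by
$$v_2-\int_{-\infty}^{v_2}\bigl(1-e^{-r\lambda(v_1,y,v_3,\dots)}\bigr)\,dy .$$
Its Jacobian is $e^{-r\lambda}$. The velocity field $(\partial_rL_r)\circ L_r^{-1}$ has only a second component, which is bounded, nonpositive and nonincreasing in $v_2$.

Use a first part of the gap so short that, with $g=0$, the trajectories would remain in $Q$. During it, let $r$ increase smoothly from $0$ to $1$, constant near both ends, and choose $g$ by (9) so that $v(t)=L_{r(t)}(v(0))$. Only $g_2$ is nonzero. It is nonincreasing in $w_2$, as Step 1 allows, and nonpositive, so the trajectories remain in $Q$. The flux acquires the extra factor $\kappa$. By (8), Step 3 applied to the rest of the gap reaches $E^*$. $\square$

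For given $h$ and $\mu$, part (i) always applies with $T=-\bar\mu^{-1}\log\det Dh$. So every volume contracting, orientation preserving embedding of a cell is a best reply return map, whatever the speeds. The main result follows.

**Proposition 2.** *Let $n\ge3$ and let $F$ be an oscillation on the $n$-dimensional solid torus $\Omega$.*

*(i) $F$ is reproduced by an $n$-player best reply system with speeds $\mu$ if and only if $\operatorname{div}_\omega F=-\bar\mu$ for some smooth volume form $\omega$ on $\Omega$.*

*(ii) $F$ is reproduced by an $n$-player gradient system if and only if $\operatorname{div}_\omega F<0$ for some smooth volume form $\omega$ on $\Omega$.*

*When these conditions hold, the system can be chosen with a unique equilibrium, which is locally asymptotically stable.*

*Proof.* For necessity, let $\omega$ be the pullback of Lebesgue measure by $\Phi$.

For sufficiency, let $\phi_t^F$ denote the forward flow of $F$. Every trajectory from $\{0\}\times B$ returns to the interior of this ball after one turn. The return map is an embedding and the return time is smooth. Using a map $K_\rho$, identify the ball with a cell $\Delta$ on which the flux of $F$ is Lebesgue measure. By (L), the return map $h$ and return time $T$ then satisfy
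$$\det Dh(x)=\exp\int_0^{T(x)}\operatorname{div}_\omega F(\phi_t^F(x))\,dt.$$
This equals $e^{-\bar\mu T(x)}$ in case (i) and lies in $(0,1)$ in case (ii). Let $G$ and $\iota$ be given by Proposition 1, and set
$$\Phi_0(\phi_t^F(x))=\phi_t^G(\iota(x)),\qquad x\in\operatorname{int}\Delta,\quad t>0.$$

In either system, two pairs $(x,t)$ and $(x',t')$ with $t\ge t'$ represent the same point if and only if, for some $k\ge0$,
$$x'=h^k(x),\qquad t-t'=\sum_{j=0}^{k-1}T(h^j(x)).$$
Hence $\Phi_0$ is well defined and injective. By transversality it is a local diffeomorphism on an open set $\Omega_0$, and it carries $F$ to $G$. For large $t$, the map $\phi_t^F$ embeds $\Omega$ in $\Omega_0$ and preserves $F$. Take $\Phi=\Phi_0\circ\phi_t^F$. $\square$

The hypothesis $n\ge3$ cannot be dropped. For $n=2$, the oscillation $\dot\theta=1$, $\dot x=-\bar\mu x$ satisfies both volume conditions. But it has a closed orbit, whose image in $S$ would enclose an invariant region of positive area.

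If $\operatorname{div}_\omega F<0$ and $\lambda=-\bar\mu/\operatorname{div}_\omega F$, then $\operatorname{div}_{\omega/\lambda}(\lambda F)=-\bar\mu$. So, up to a change of time, every oscillation of a gradient system is an oscillation of a best reply system with the same number of players and any given speeds. For these flows, this reverses the inclusion of best reply systems among gradient systems noted by Corchón and Mas-Colell (1996).

We turn to oligopoly. The following construction is theirs, with a term added to make the goods gross substitutes.

**Proposition 3.** *The systems in Propositions 1 and 2 can be taken to be the best reply or gradient dynamics of $n$ price-setting firms with zero costs. On the set $S$ of admissible prices, demands are positive, goods are gross substitutes, and the Jacobian of demand has a negative dominant diagonal.*

*Proof.* Translate $S$ into the positive orthant and interpret strategies as prices $p$. With $u_i$ as in (1), let
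$$X_i(p)=\Bigl(u_i(p)+\alpha\sum_{j\ne i}p_j+\beta\Bigr)\Big/p_i.$$
For large $\alpha$ all cross derivatives are positive, and they do not depend on $\beta$. As $\beta\to\infty$, $X_i\to\infty$ and $\partial X_i/\partial p_i\to-\infty$ uniformly on $S$. Finally, the profit $p_iX_i$ differs from $u_i$ by terms independent of $p_i$. $\square$

Thus three such firms, adjusting at equal speeds, can follow exactly any smooth, area contracting, orientation preserving diffeomorphism of the plane on any given disc. Because nothing is approximated, this includes behavior that small perturbations may destroy. Examples, through second iterates of Hénon maps, are the strange attractors of Benedicks and Carleson (1991) and the coexistence of infinitely many stable cycles (Robinson, 1983). Uniqueness and local stability of the equilibrium exclude none of this.

Our last result shows that Proposition 2 does not extend to all volume contracting flows.

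**Proposition 4.** *For $n\ge3$ there is a smooth, inward pointing vector field on a cube in $\mathbb R^n$, with constant negative divergence, whose zero set is not homeomorphic to a set of equilibria of any $n$-player gradient system.*

*Proof.* By (C), two equilibria of a gradient system cannot differ only in the last coordinate. So the equilibrium set, being compact, embeds topologically in $\mathbb R^{n-1}$.

Let $\Sigma\subset\mathbb R^n$ be the product of an open Möbius band in $\mathbb R^3$ and an open cube in $\mathbb R^{n-3}$, and let $U$ be a tubular neighborhood of $\Sigma$. In local normal coordinates $(y,r)$, write Lebesgue measure as $\rho\,dy\,dr$. The field
$$F_1=-n\rho^{-1}\Bigl(\int_0^r\rho(y,r')\,dr'\Bigr)\partial_r$$
does not depend on the choice of these coordinates. It vanishes on $\Sigma$ and has divergence $-n$.

The field $F_1(s)+s$ is divergence free. Its flux form is exact, because $U$ retracts by deformation to a circle and $n-1\ge2$. Cut off a primitive outside a neighborhood of a smaller compact band times a cube, $\Sigma'\subset\Sigma$. This gives a compactly supported divergence free field $Y$ equal to $F_1(s)+s$ near $\Sigma'$. The field $Y(s)-s$ has divergence $-n$, points inward on a large cube and vanishes on $\Sigma'$. By invariance of domain, the nonorientable $(n-1)$-manifold $\Sigma'$ does not embed in $\mathbb R^{n-1}$. $\square$

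Our results prescribe the motion on a trapping region, not on the whole strategy space. We leave open whether volume contraction is also the only restriction on flows that have finitely many equilibria and no cross section.
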